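# Querying a Biased Ranking: A Sharp Factor of Two for Quadratic Utilities and Uniform Intents

Claude

*Autonomous unpublished manuscript*

## Abstract

A data source that profits from certain tuples promotes them, and its users can respond by changing their queries. We ask how much of the damage they can undo. We consider complete rankings of $n$ tuples, quadratic utilities, and a uniform prior over intents. Let $N$ be the mean squared rank error suffered by a truthful user. For every bias function, no query strategy brings this error below $N/2-8N^{3/4}$, even with several rounds, a mediator, or commitment by the user.

The constant $1/2$ is the best possible. Suppose that the tuples form a fixed number $G\ge2$ of equal groups whose biases are evenly spaced by $D$, where $\sqrt n\ll D\ll n$. We give an exact equilibrium with error asymptotic to $(1+G^{-2})N/2$ and prove that it is asymptotically optimal.

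For arbitrary biases of size $O(n)$, fixed $\varepsilon>0$, and large $n$, a single query computable in polynomial time comes within $\varepsilon n^2$ of the best error attainable with commitment. In this last result the user optimizes exactly and the data source optimizes approximately.

## 1 Introduction

Online stores and other data sources often have a stake in the order of their answers. They also need to keep their users satisfied, so queries still influence the results. Aryal, Termehchy, and Winslett [1] model this situation as a game. The user privately knows her preferred ranking and submits a query. The data source infers what it can from the query and returns the ranking that suits it best.

Their work asks how much a user can obtain from such a source, and which query obtains it. They show that the search for a maximally influential strategy is NP-hard for general utilities. For additive utilities, they give a dynamic program over the queries that merge adjacent positions of one base ranking. These results do not say how much of the bias can be removed, or whether a different kind of query would remove much more.

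**Example 1.1.** A store promotes its own brand, which is half of its catalog, by $d$ positions, where $\sqrt n\ll d\ll n$. A truthful user sees a typical product displaced by $d/2$ positions, so her mean squared error is about $d^2/4$. Demoting the brand by $d$ in the query does not help, because a store that expects this correction reverses it.

The user can instead cut each half of the catalog into buckets and reveal only which products are in which bucket. She staggers the cuts so that the store barely prefers each rival bucket to a house bucket that she likes considerably less. She loses the order inside the buckets, but her error falls to about $5d^2/32$. We show that no strategy does asymptotically better.

All our results concern complete rankings, the quadratic utilities of [1], and a uniform prior. Our contributions are as follows.

- We prove that a user can remove at most half of the truthful loss, up to a lower-order term. This holds for every number of tuples, every bias function, and every query language (Section 3).
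- We construct exact equilibria for a fixed number of bias groups and biases of intermediate size, and we compute their asymptotic loss. For equal, evenly spaced groups they match a refined lower bound. Hence the factor of two is sharp (Section 4).
- For arbitrary biases of size $O(n)$ and large $n$, we compute an approximate equilibrium whose loss is within $\varepsilon n^2$ of the optimum under commitment. We also show that approximate equilibria cannot do substantially better than this optimum (Section 5).

All proofs are in Section 7.

## 2 Framework

### 2.1 Intents, Queries, and Results

Let $E$ be a commonly known set of $n\ge2$ tuples. A *ranking* is a bijection $E\to[n]$, viewed as a vector, where position 1 is the best. The user's *intent* $\tau$ is a uniformly random ranking. She submits a query, and the data source returns a ranking $\beta$. Both may randomize. Some calculations in [1] relax positions to real numbers. We always require $\beta$ to be a ranking.

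Our lower bounds allow arbitrary queries. Our constructions use only ranked lists with ties, which an `ORDER BY CASE` clause can express by listing the tied tuples.

**Utility functions.** Given a commonly known *bias function* $b\in\mathbb R^E$, the user and the data source have utilities
$$U^r=-\sum_e(\tau_e-\beta_e)^2,\qquad U^s=-\sum_e(\tau_e-\beta_e-b_e)^2 .$$

A ranking $x$ *sorts* a vector $s$ if $x_e<x_f$ implies $s_e\le s_f$. Equivalently, $x$ maximizes $s\cdot x$ over rankings. All rankings have the same Euclidean length $|x|$. Hence, if $m$ is the posterior mean of $\tau$, the best responses of the data source are the rankings that sort the *scores* $s=m-b$.

For random vectors we write $\langle X,Y\rangle=\frac1n\mathbb E[X\cdot Y]$ and $\|X\|^2=\langle X,X\rangle$.

### 2.2 Equilibria and Outcomes

**Equilibria.** In an *equilibrium*, the user's query is optimal for every intent, and the data source best responds to its posterior. In an *$\varepsilon$-equilibrium*, the condition on the user is unchanged, and no deviation raises the data source's ex ante utility by more than $\varepsilon n^2$ per tuple.

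**Outcomes.** An *outcome* is a joint distribution of $(\tau,\beta)$ with $\tau$ uniform. Put $m=\mathbb E[\tau\mid\beta]$ and $s=m-b$. The *loss* and the *regret* of the outcome are
$$L=\|\tau-\beta\|^2=\|\tau-m\|^2+\|m-\beta\|^2, \tag{1}$$
$$R=\frac2n\,\mathbb E\sum_{e,f}(s_e-s_f)_+\,\mathbf 1[\beta_e<\beta_f]. \tag{2}$$
The regret is what the data source would gain per tuple by re-sorting its result according to $s$. The outcome is *obedient* if $R=0$. Let $L^*(b)$ be the least loss of an obedient outcome.

Consider any protocol that ends with the data source freely choosing the result. If the source optimizes, then the outcome is obedient, since otherwise it would re-sort at the last step. Thus $L^*(b)$ bounds the loss under any number of rounds and any mediator. It is exactly the best loss of a user who can commit to her strategy in advance [2].

**The truthful baseline.** Let $y$ be the ranking that sorts $\tau-b$, with ties broken according to $\tau$. This is the result when the user reveals her intent. The *truthful loss* is $N=\|\tau-y\|^2$.

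## 3 Limits of Influence

> **Problem 1.** Given a bias function, bound the fraction of the truthful loss that any strategy can remove.

By (1), the user pays for the information she withholds and for the source's departure from its own estimate of her intent. The next two lemmas show that these two distances together are nearly as large as the truthful error.

**Lemma 3.1.** *Let $x,y$ be rankings and let $z,m,\eta$ be vectors. If $x$ sorts $m-b$ and $y$ sorts $z-b-y+\eta$, then*
$$|(z-y)+(x-m)+\eta|\le|z-m+\eta| .$$

The vector $\eta$ is a correction for crowding among the truthful scores. Under the uniform prior it is small.

**Lemma 3.2.** *For every $b$ there is a nondecreasing 1-Lipschitz function $F$ such that the vector $\eta_e=y_e-F(\tau_e-b_e)$ satisfies $\|\eta\|\le\sqrt2\,N^{1/4}+5/2$.*

**Theorem 3.3.** *For every $n\ge2$ and every bias function $b$,*
$$L^*(b)\ \ge\ \tfrac12N-8N^{3/4}.$$

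The error term does not involve $n$, so the theorem applies even when the biases are tiny relative to the length of the list.

**Group biases.** Biases often depend on an attribute such as brand. A *group* is the set of all tuples with a given bias. Large groups leave the user less room.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. If every group has at least $\mu n$ tuples, where $0<\mu\le1/2$, then*
$$L^*(b)\ \ge\ \frac{1+\mu^2}{2}\,N-C\sqrt{nN/\mu}.$$

**Role of the prior.** Some assumption on the prior is necessary. Let $n$ be even, obtain $\tau$ from the identity by swapping each pair $(2k-1,2k)$ with probability $1/2$, and put $b=\mathbb E\tau$. The truthful result lists all odd intent ranks first and has loss $\Theta(n^2)$. After an uninformative query, the identity is a best response and has loss $1/2$.

## 4 Influential Strategies for Group Biases

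> **Problem 2.** Given a bias function with $G$ groups, find an equilibrium whose loss approaches the lower bound.

Let group $g$ have $n_g$ tuples and bias $b_g$, where $b_1<\dots<b_G$. Put $a_g=(n+1)/(n_g+1)$. The expected intent rank of the user's $k$-th favorite tuple in group $g$ is $a_gk$.

**Definition 4.1.** A *bucket strategy* fixes a partition of each $[n_g]$ into intervals, called buckets. The user ranks each group by her intent and reveals only the bucket of each tuple. The *bucket response* lists the buckets by posterior score, breaking ties in a fixed way, and shuffles each bucket uniformly.

The next fact is the comparative cheap talk argument of Chakraborty and Harbaugh [3], applied within each group.

**Proposition 4.2.** *Every bucket strategy forms an equilibrium with its bucket response.*

**Staggered buckets.** It remains to place the cuts. Algorithm 1 shifts the cuts of each group by slightly more than its bias. Away from the ends of the list, the buckets on one level then have almost equal scores. The small extra shift makes the source order them as the user wishes.

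> **Algorithm 1: Staggered Query**
>
> **Input:** intent $\tau$, bias function $b$, width $W$.
>
> 1. Set $A=\max_g a_g$ and sort each group by $\tau$.
> 2. Put the $k$-th tuple of group $g$ in bucket $(j,g)$, where its *level* is $j=\lfloor(a_gk-b_g-gA)/W\rfloor$.
> 3. Return the query that lists the buckets lexicographically and ties the tuples of each bucket.

**Complexity.** The algorithm takes $O(n\log n)$ time.

**Theorem 4.3.** *Fix $G\ge2$, numbers $v_1<\dots<v_G$, and positive shares $p_g$ summing to 1. Let $V,V'$ be independent and equal to $v_g$ with probability $p_g$, and put $\Gamma=\mathbb E|V-V'|$. Suppose that $n\to\infty$, $n_g/n\to p_g$, and $b_g=Dv_g$, where $D/\sqrt n\to\infty$ and $D/n\to0$. Then $N=(\operatorname{Var}V+o(1))D^2$, and Algorithm 1 with $W=\frac32\Gamma D$ gives an exact equilibrium with loss*
$$\Big(\operatorname{Var}V-\tfrac38\,\Gamma^2+o(1)\Big)D^2 .$$

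**Corollary 4.4.** *In Theorem 4.3, let $p_g=1/G$ and $v_g=g$. Then both $L^*(b)$ and the loss of this equilibrium are*
$$\Big(\frac12+\frac1{2G^2}+o(1)\Big)N .$$
*In particular, the constant $1/2$ in Theorem 3.3 cannot be increased, even for exact equilibria with a single query.*

The case $G=2$ gives the ratio $5/8$ of Example 1.1.

## 5 Influential Strategies for Arbitrary Biases

> **Problem 3.** Given a bias function, possibly with a different value for every tuple, find a strategy whose loss approaches $L^*(b)$.

**Theorem 5.1.** *Fix $B\ge1$ and $0<\varepsilon\le1/4$. There are an integer $n_0$ and a polynomial-time algorithm such that the following hold whenever $n\ge n_0$ and $\max_e|b_e|\le Bn$.*

*(a) The algorithm computes the query and the response of an $\varepsilon$-equilibrium with loss at most $L^*(b)+\varepsilon n^2$.*

*(b) Every outcome with regret at most $\varepsilon n^2$, and hence every $\varepsilon$-equilibrium, has loss at least $L^*(b)-C_B\,\varepsilon^{1/16}n^2$. The constant $C_B$ depends only on $B$.*

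Thus the best $\varepsilon$-equilibrium loss and $L^*(b)$, both divided by $n^2$, agree in the limit as first $n\to\infty$ and then $\varepsilon\to0$.

**Credible noise.** A committed user can blur the boundary between two buckets by assigning tuples to them at random. Without commitment she would put her favorites in the better bucket. We solve this problem with a code. The source recognizes only some assignments, and the user's best recognized assignment looks noisy to it.

**Definition 5.2.** Let $u$ be uniform on $[0,1]$. A *bi-pooling* [4, 5] cuts $[0,1]$ into finitely many intervals and gives each interval one or two labels of its own. It reports a possibly random label $J$ of the interval containing $u$. Every label has positive probability, and the means $m_j=\mathbb E[u\mid J=j]$ are distinct.

**Lemma 5.3.** *For every bi-pooling and every $\delta>0$, there are an integer $d$ and a map $J^*$ from $[0,1]^d$ to words of $d$ labels with the following properties when $u\in[0,1]^d$ is uniform.*

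*(i) We have $\frac1d\sum_i\mathbb E\big|\mathbb E[u_i\mid J^*]-m_{J^*_i}\big|\le\delta$. For a uniform index $i$, the law of $J_i^*$ is within $\delta$ of the law of $J$ in total variation.*

*(ii) Suppose that numbers $X_j$ increase strictly with $m_j$. Then there are prices $P(\omega)$ on the words of positive probability such that $J^*(u)$ is almost surely the unique such word maximizing $\sum_iu_iX_{\omega_i}-P(\omega)$.*

The game has no payments, so we replace the prices by quotas on words, following the linking idea of [6]. The algorithm uses a finite table of *templates*, defined in Section 7.3, together with their codes.

> **Algorithm 2: Coded Query**
>
> **Input:** intent $\tau$, bias function $b$.
>
> 1. Round the biases to finitely many classes.
> 2. Among the stored templates that fit the class sizes and have small regret, choose one with the least loss.
> 3. Split the classes into blocks and fix a quota for each word, independently of $\tau$.
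> 4. Assign words to blocks within the quotas so as to maximize the user's utility. Return the query that ties tuples with the same label.

**Complexity and limitations.** Step 4 is an assignment problem, so the running time is polynomial for fixed $B$ and $\varepsilon$. The table comes from a compactness argument, and we give no bound on its size or on $n_0$. We do not know whether part (a) holds for exact equilibria, or whether the optimum ever requires noise.

## 6 Related Work

**Querying biased sources.** The framework and the utilities are from [1], as is the observation that ties in a query can help the user. That work optimizes within one family of queries. We compare against all strategies. Its hardness proof uses a non-additive utility and does not apply to our setting. Approximating the sender's best equilibrium is also hard in general cheap talk games [7].

**Strategic communication.** The game is an instance of cheap talk [8]. Chakraborty and Harbaugh [3] show that complete and partial rankings of symmetric issues are credible. Our additions to their argument are the staggered cuts and the matching lower bound. Coarse grades also serve as a means of persuasion in matching markets [9].

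**Replacing commitment.** Lin and Liu [10] study senders who can commit only to the frequencies of their messages. With strictly supermodular payoffs, such a sender can sustain only monotone outcomes. Jain [11] shows that in repeated cheap talk with i.i.d. states, the uniform equilibrium payoffs are the mixtures of payoffs attainable with fixed frequencies. Lemma 5.3 obtains noisy labels because the user sees many tuples at once. Controlling posteriors through the entropy of a code is a known technique, used by Le Treust and Tomala [12] for a committed sender. Rate-distortion codes appear in cheap talk in [13]. The passage from a convex function to prices is standard [14].

## 7 Appendix

We use one standard fact. The orders that $\tau$ induces within the groups are independent of the sets of ranks that the groups occupy. The $k$-th smallest rank in group $g$ has mean $a_gk$ and variance
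$$\frac{k(n_g+1-k)(n+1)(n-n_g)}{(n_g+1)^2(n_g+2)}\le \frac{n^2}{n_g}.$$
Put $\hat\tau_e=a_gk$ when $e$ is the $k$-th tuple of group $g$ under $\tau$. Then
$$\|\tau-\hat\tau\|^2\le Gn. \tag{3}$$

### 7.1 Proofs for Section 3

**Proof of Lemma 3.1.** The hypotheses give $(m-b)\cdot(x-y)\ge0$ and $(z-b-y+\eta)\cdot(y-x)\ge0$. Adding them cancels $b$. Since $|x|=|y|$, we obtain
$$(z-m+\eta)\cdot(y-x)\ \ge\ y\cdot(y-x)=\tfrac12|y-x|^2 .$$
This is equivalent to $|(z-m+\eta)-(y-x)|^2\le|z-m+\eta|^2$. ∎

**Proof of Lemma 3.2.** Let
$$F(t)=\frac1n\sum_f\min\{n,(t+b_f-\tfrac12)_+\}.$$
This function is nondecreasing and 1-Lipschitz. The ranking $y$ orders the pairs $(\tau_f-b_f,\,b_f)$ lexicographically.

Fix a tuple $e$ and a rank $i$. Let $c_f$ be the number of $j\in[n]$ with $(j-b_f,b_f)\le(i-b_e,b_e)$ lexicographically, and put $Y=\sum_f\mathbf 1[\tau_f\le c_f]$. Then $c_e=i$, and $y_e=Y$ whenever $\tau_e=i$. Moreover, $\mathbb EY=\frac1n\sum_fc_f$ is within $1/2$ of $F(i-b_e)$.

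Hoeffding's variance formula [15] states that, for any array $h$,
$$\operatorname{Var}\sum_fh(f,\tau_f)=\frac1{n-1}\min_{r,r'}\sum_{f,j}\big(h(f,j)-r_f-r'_j\big)^2 .$$
Taking $r_f=0$ and $r'_j=\mathbf 1[j\le i]$ gives $\operatorname{Var}Y\le\frac1{n-1}\sum_{f\ne e}|c_f-i|$.

Let $I_e$ count the tuples whose order relative to $e$ differs in $\tau$ and $y$. Given $\tau_e=i$, a tuple $f\neq e$ is counted with probability at least $(|c_f-i|-1)/(n-1)$. Hence $\operatorname{Var}Y\le1+\mathbb E[I_e\mid\tau_e=i]$.

Swapping the ranks of $e$ and $\tau^{-1}(i)$ produces the law of $\tau$ given $\tau_e=i$. The swap moves one rank up and one rank down, so it changes $Y$ by at most 1. Therefore
$$\mathbb E[\eta_e^2\mid\tau_e=i]^{1/2}\le\big(1+\mathbb E[I_e\mid\tau_e=i]\big)^{1/2}+\tfrac32 .$$

By the Diaconis–Graham inequality [16], the number of pairs ordered differently by $\tau$ and $y$ is at most $\sum_e|\tau_e-y_e|$. Thus $\frac1n\sum_e\mathbb EI_e\le2\sqrt N$. Averaging over $e$ and $i$ with Minkowski's inequality gives $\|\eta\|\le(1+2\sqrt N)^{1/2}+3/2$, which implies the claim. ∎

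**Proof of Theorem 3.3.** Take an obedient outcome, so that $\beta$ sorts $m-b$. The map $t\mapsto t-F(t)$ is nondecreasing and $y$ sorts $\tau-b$. Hence $y$ also sorts $\tau-b-F(\tau-b)=\tau-b-y+\eta$. Lemma 3.1 with $z=\tau$ and $x=\beta$, followed by (1), gives
$$\sqrt N\le\|\tau-m\|+\|m-\beta\|+2\|\eta\|\le\sqrt{2L}+3N^{1/4}+5 .$$
The theorem is trivial if $N\le 8^4$. Otherwise $\sqrt{2L}\ge\sqrt N-8N^{1/4}\ge0$, and squaring completes the proof. ∎

**Proof of Theorem 3.4.** Take an obedient outcome and put $\xi=\sqrt{n/\mu}$. We may assume $L\le N$ and $\xi\le\sqrt N$.

Let $z$ be the ranking that gives each group the same set of ranks as $\tau$, but orders each group as $\beta$ does. Put $\hat z_e=a_gk$ when $e$ is the $k$-th tuple of group $g$ under $\beta$. By (3), $\|z-\hat z\|=\|\tau-\hat\tau\|\le\xi$. Define
$$\alpha=z-m,\qquad \zeta=\langle m,\alpha\rangle,\qquad r=\hat z-F(\hat z-b),\qquad w=\beta-\mu\hat z-(1-\mu)m .$$

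Suppose that a vector $\phi$ is a function of $\beta$ and is nondecreasing along $\beta$ within each group. Then $\langle\phi,\alpha\rangle=\langle\phi,z-\tau\rangle\ge0$ by the rearrangement inequality. This applies to $m$ by obedience, to $r$ because $F$ is 1-Lipschitz, and to $\beta-\mu\hat z$ because $\mu a_g\le1$. Therefore
$$\zeta\ge0,\qquad\langle r,\alpha\rangle\ge0,\qquad\langle w,\alpha\rangle\ge-(1-\mu)\zeta. \tag{4}$$
Since $\|z\|=\|\tau\|$, we also have $\|\tau-m\|^2=\|z\|^2-\|m\|^2=\|\alpha\|^2+2\zeta$.

Passing from $\tau$ to $z$ only relabels tuples within groups. It therefore preserves the lengths of the truthful error and of $\eta$. Also $\|\eta\|=O(\sqrt n)$, because $N\le n^2$. It follows that $\|r\|=\sqrt N+O(\xi)$.

Apply Lemma 3.1 to $z$ and its truthful result, and use $\beta-m=w+\mu\alpha+\mu(\hat z-z)$. We obtain
$$\|r+w+\mu\alpha\|\le\|\alpha\|+O(\xi),\qquad\|w+\mu\alpha\|\le\|\beta-m\|+O(\xi).$$
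Both right-hand sides are $O(\sqrt N)$. Square both inequalities and use (1) and (4). With $T=\|\alpha\|^2+\frac{2\mu}{1+\mu}\zeta$, this gives
$$\|r+w\|^2\le(1-\mu^2)T+O(\xi\sqrt N),$$
$$L+O(\xi\sqrt N)\ge\|w\|^2+(1+\mu^2)\|\alpha\|^2+2(1-\mu+\mu^2)\zeta\ge\|w\|^2+(1+\mu^2)T .$$
The last step uses $1+\mu^3\ge\mu+\mu^3$. Finally, Cauchy–Schwarz gives
$$\frac{1+\mu^2}2\|r\|^2\le\|w\|^2+\frac{1+\mu^2}{1-\mu^2}\|r+w\|^2\le L+O(\xi\sqrt N).\qquad∎$$

### 7.2 Proofs for Section 4

**Proof of Proposition 4.2.** The posterior mean of a tuple is the average of $a_gk$ over the indices $k$ of its bucket. All tuples in a bucket thus have the same score, so the bucket response is optimal. Let the source treat every other query as one fixed bucket query, with the same belief.

The expected position of each bucket does not depend on the query, and it increases along the buckets of a group. The user maximizes $\sum_e\tau_e\mathbb E[\beta_e\mid\text{query}]$. By the rearrangement inequality, filling the buckets in her true order is optimal. ∎

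**Proof of Theorem 4.3.** For any two rankings, $|\tau-y|^2=2\tau\cdot(\tau-y)$ is twice the sum of $|\tau_e-\tau_f|$ over the pairs that they order differently. The truthful result reverses a pair exactly when the more promoted tuple trails by some $k<|b_e-b_f|$. Hence
$$N=\frac2n\sum_{\{e,f\}}\ \sum_{1\le k<|b_e-b_f|}\frac{k(n-k)}{n(n-1)}=(\operatorname{Var}V+o(1))D^2 .$$

Now consider Algorithm 1, where $A=O(1)$ and $W=\Theta(D)$. By (3), replacing $\tau$ with $\hat\tau$ changes the square root of the loss by $o(D)$.

Bucket $(j,g)$ contains the tuples of group $g$ with $\hat\tau_e\in b_g+gA+[jW,(j+1)W)$. Its score lies in $gA+[jW,(j+1)W)$. Call the bucket *full* if the first of these intervals lies in $(0,n+1)$. The values of $\hat\tau$ in a group have spacing $a_g\le A$, so the score of a full bucket lies in
$$(j+\tfrac12)W+gA+[-A/2,A/2).$$
For large $n$, the source therefore lists the full buckets in lexicographic order.

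Call level $j$ *interior* if all buckets on levels $j-1,j,j+1$ are full. Only $O(D)$ tuples lie outside the interior levels. Every score is within $O(D)$ of $\hat\tau_e$, and for $0\le t\le n+1$ there are $t+O(1)$ tuples with $\hat\tau_e\le t$. Hence $\beta_e=\hat\tau_e+O(D)$ for every tuple, and the exceptional tuples contribute $O(D^3/n)=o(D^2)$.

The number of tuples listed before an interior level $j$ is
$$\sum_h\frac{jW+b_h}{a_h}+O(1)=jW+D\,\mathbb EV+o(D).$$
On that level, group $g$ occupies $p_gW+o(D)$ consecutive positions in random order. For a random tuple on an interior level we can therefore write
$$\hat\tau_e-\beta_e=D(V-\mathbb EV)+W(U-Z)+o(D).$$
Here $U$ and $Z$ are independent uniform variables on $[0,1]$, and $V$ is the $Z$-quantile of its distribution. With an independent copy $Z'$, we have $\Gamma=2\mathbb E[V\operatorname{sgn}(Z-Z')]=4\operatorname{Cov}(V,Z)$. The loss is thus
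$$D^2\operatorname{Var}V+\frac{W^2}6-\frac{WD\Gamma}2+o(D^2).$$
Substituting $W=\frac32\Gamma D$ and applying Proposition 4.2 proves the theorem. ∎

**Proof of Corollary 4.4.** Here $\operatorname{Var}V=(G^2-1)/12$ and $\Gamma=(G^2-1)/(3G)$, so $\frac38\Gamma^2=\frac12(1-G^{-2})\operatorname{Var}V$. This gives the upper bound. Theorem 3.4 with $\mu=\min_gn_g/n\to1/G$ gives the lower bound, because $N/n\to\infty$. ∎

### 7.3 Proofs for Section 5

We use two published results.

- **Extreme points [4, 5].** Consider the possible laws of the posterior mean of a uniform $u\in[0,1]$. Each extreme point of this convex set reveals $u$ outside a family of disjoint intervals and contracts each interval to at most two points. The laws supported on a given finite set form a compact finite-dimensional face. Hence each of them is a finite mixture of laws of bi-poolings with means in that set.
- **Source coding [17].** Let $C$ be a bit jointly distributed with $u$, and let $\iota(u,C)$ be bounded. There are codebooks in $\{0,1\}^d$ of size at most $\exp(dI(u;C)+o(d))$ whose best codeword for i.i.d. $u_1,\dots,u_d$ satisfies $\mathbb E\sum_i\iota(u_i,C_i)\ge d\,\mathbb E\iota(u,C)-o(d)$.

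**Proof of Lemma 5.3.** Only the probabilities and means of the labels matter. If a threshold realizes the two labels of an interval, split that interval at the threshold.

Consider a remaining interval $I_l=[c_l,c_l']$ with two labels. We may assume that the probability of its upper label is a logistic function of $u$ with slope $\lambda_l\in(0,\infty)$. Indeed, for each slope choose the intercept that gives the right probability. The upper mean then varies continuously between the midpoint and its value under a threshold.

Let $\tilde u^l$ be $u$ clipped to $I_l$. Draw a bit $C^l$ by applying this logistic function to $\tilde u^l$. Its information density has the form
$$\iota_l(u,c)=\log\frac{\Pr(C^l=c\mid u)}{\Pr(C^l=c)}=\lambda_l\,c\,(\tilde u^l-\kappa_l)+\psi_l(u)$$
for a constant $\kappa_l$ and a function $\psi_l$. It is bounded and has mean $I(u;C^l)$. Apply source coding to $\iota_l$, and let $C^{*l}$ be the best codeword, with ties broken in a fixed way.

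Let $T_i$ index the interval containing $u_i$. If that interval has one label, let $J^*_i$ be this label. Otherwise let $J^*_i$ be its lower or upper label according to the bit $C_i^{*T_i}$.

*(i)* Write $H$ for entropy. For a finite-valued function $Y$ of $u\in[0,1]^d$ and any conditional densities $f$,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(u\mid Y)\,\big\|\,f(\cdot\mid Y)\big)=H(Y)-\mathbb E\log f(u\mid Y).$$
For $Y=C^{*l}$ and $f=\prod_ie^{\iota_l(u_i,Y_i)}$, this quantity is $o(d)$. By the chain rule, it remains $o(d)$ after both laws are conditioned on $T=(T_i)$. That is,
$$H(C^{*l}\mid T)-\sum_i\mathbb E\log g_l(u_i,C_i^{*l})=o(d).$$
Here $g_l(u,c)$ is the one-dimensional density of $u$ given its interval and $C^l=c$, divided by its density given the interval alone. Because of the clipping, $g_l=1$ outside $I_l$.

Sum over $l$ and use $H(J^*\mid T)\le\sum_lH(C^{*l}\mid T)$. Since $J^*$ determines $T$, we obtain
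$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(u\mid J^*)\,\Big\|\,\prod_iQ_{J_i^*}\Big)=o(d),$$
where $Q_j$ is the posterior for label $j$ in the bi-pooling. Divergence from a product is at least the sum of the marginal divergences. Pinsker's inequality now gives the first claim for large $d$.

Each interval has exactly the right probability. The average of $m_{J_i^*}$ on it tends to its midpoint. Since its labels have distinct means, their frequencies converge to the required values.

*(ii)* Let $X_l^-\le X_l^+$ be the numbers attached to the labels of interval $l$, and put $\Delta_l=X_l^+-X_l^-$. This is zero for an interval with one label. For an interval with two labels, define the convex functions
$$\phi^l_0(u)=(u-c_l')_+,\qquad\phi_1^l(u)=(u-c_l)_++c_l-\kappa_l .$$
Their difference is $\tilde u^l-\kappa_l$, so $C^{*l}$ maximizes $\sum_i\phi^l_{C_i}(u_i)$ over its codebook $\mathcal C^l$.

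Let $\chi$ be continuous with slope $X_t^--\sum_{l<t}\Delta_l$ on interval $t$. It is convex because $X_{t+1}^->X_t^+$. Hence
$$h(u)=\sum_i\chi(u_i)+\sum_{l:\,\Delta_l>0}\Delta_l\max_{C\in\mathcal C^l}\sum_i\phi^l_{C_i}(u_i)$$
is convex and piecewise linear. The slope of $\phi_c^l$ is $0$ below $I_l$, $c$ inside it, and $1$ above it. Therefore $\nabla h(u)=(X_{J_i^*})_i$ almost everywhere.

The function $h$ is the maximum of its affine pieces, and their intercepts define $-P$. Distinct words have distinct gradients, so the maximizer is almost surely unique. ∎

**Templates.** From now on, constants in $O(\cdot)$ depend only on $B$. Fix an integer $K$. The *class* $v$ of a tuple is $b_e/n$ rounded down to a multiple of $1/K$. Let $p_v$ be the share of class $v$.

A *template* is a distribution $\pi$ on triples $(v,i,j)$ with $i,j\in[K]$. It is *valid* if $i$ is uniform and independent of $v$. Call $c=(v,j)$ a *cell*. Lay the cells along $[0,1]$ in order of $(j,v)$, with lengths equal to their probabilities. Given the triple, independently draw $u$ uniformly from $[(i-1)/K,i/K]$ and $X$ uniformly from the segment of the cell. Put $m_c=\mathbb E[u\mid c]$ and $S=m_c-v$. With primes denoting an independent copy, define
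$$\ell(\pi)=\mathbb E(u-X)^2,\qquad\rho(\pi)=2\,\mathbb E\big[(S-S')_+\mathbf 1[X<X']\big].$$
The first is a polynomial in $\pi$, and the second is a sum of positive parts of polynomials. Both are therefore uniformly continuous.

When convenient, we generate $\tau$ as the ranks of i.i.d. uniform variables $u_e$. Then $\mathbb E|\tau_e/n-u_e|=O(n^{-1/2})$.

**Lemma 7.1.** *Let $n$ be large in terms of $B$ and $K$. If an outcome has loss $L$ and regret at most $\varepsilon n^2$, where $0\le\varepsilon\le1/4$, then some valid template with shares $p$ satisfies*
$$\ell\le L/n^2+O(\sqrt\varepsilon+1/K),\qquad\rho=O(\sqrt\varepsilon+1/K).$$

*Proof.* Let $\pi_\beta$ be the law of $(v_e,\lceil K\tau_e/n\rceil,\lceil K\beta_e/n\rceil)$ given $\beta$, for a uniformly random tuple $e$. The counts of the pairs $(v,i)$ are hypergeometric. Hence the expected total variation distance between the $(v,i)$-marginal of $\pi_\beta$ and $p\times\text{uniform}$ is at most a constant, depending on $B$ and $K$, times $n^{-1/2}$.

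By Markov's inequality, with probability at least $1-\sqrt\varepsilon-o(1)$ this distance is at most $n^{-1/4}$ and the conditional regret is at most $\sqrt\varepsilon\,n^2$. One such $\beta$ has conditional loss at most $L+O(\sqrt\varepsilon+1/K)n^2$.

In $\pi_\beta$, the variables $u$ and $X$ are within $O(1/K)$ of $\tau_e/n$ and $\beta_e/n$. The score $S$ is within $2/K$ of the average of $s_e/n$ over its cell. Pairs with equal $j$ have probability $O(1/K)$. For the other pairs, Jensen's inequality bounds the contribution to $\rho$ by the conditional regret divided by $n^2$, plus $O(1/K)$. Thus $\pi_\beta$ satisfies both bounds.

Replace its $(v,i)$-marginal by $p\times\text{uniform}$, keeping the conditional law of $j$. This changes $\ell$ and $\rho$ by $o(1)$. ∎

**Lemma 7.2.** *Let $n$ be large in terms of $B$ and $K$. Every valid template with shares $p$ satisfies $L^*(b)/n^2\le\ell+O((\rho+1/K)^{1/8})$.*

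*Proof.* Put $\gamma=(\rho+1/K)^{1/4}$. We may assume $\gamma\le1/2$. Let $\xi$ be independent and uniform on $[-1,1]$. Obtain $u^\circ$ from $u+\gamma^3X+\gamma^2\xi$ by reflecting it into $[0,1]$.

Given $(v,u,X)$, the density of the added term is at most $1+\gamma$ times the uniform density on $[-\gamma^2-\gamma^3,\gamma^2+\gamma^3]$. Adding independent symmetric noise and reflecting preserves the uniform law on $[0,1]$. Hence, given $v$, the density of $u^\circ$ is at most $1+\gamma$.

Each class therefore has a channel that acts on a uniform input as follows. With probability $\gamma/(1+\gamma)$ it outputs a blank. Otherwise its input and output are distributed as $(u^\circ,X)$ given $v$. Pass every $u_e$ independently through its channel, and let the source best respond to the outputs. The outcome is obedient.

Reflection occurs with probability $O(\gamma^2)$ and moves a point by $O(\gamma^2)$. The score of a non-blank tuple, divided by $n$, is thus $S+\gamma^3X+\theta$, where $\mathbb E|\theta|=O(\gamma^4+1/K+n^{-1/2})=O(\gamma^4)$. Two such tuples with $X'-X>\sqrt\gamma$ are reversed only if
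$$(S-S')_++|\theta|+|\theta'|\ge\gamma^{7/2}.$$
Since $\rho\le\gamma^4$, Markov's inequality bounds the expected fraction of these pairs by $O(\sqrt\gamma)$.

So the result agrees with the order of $X$ on all but an expected $O(\sqrt\gamma)$ fraction of all pairs. It follows that $\mathbb E|\beta_e/n-X_e|=O(\sqrt\gamma)$ for a random non-blank tuple. The loss is therefore at most $(\ell+O(\sqrt\gamma))n^2$. ∎

**Lemma 7.3.** *Fix a valid template with shares $p^0$ and a number $0<\delta<1$. For all large $n$ and all $b$ with $p_v\ge(1-\delta)p^0_v$ for every $v$, there are polynomial-time strategies in which the user best responds exactly. Their loss is at most $(\ell+O(\delta))n^2$, and the source can gain at most $(\rho+O(\delta+1/K))n^2$ per tuple.*

*Proof.* Discard cells of probability zero. Within each class, merge cells with equal means. Then redistribute the part of $[0,1]$ occupied by the class among its cells in increasing order of $m_c$. This preserves $\mathbb E[vX]$ and the law of $S$, and it does not decrease $\mathbb E[m_cX]$. We have $\ell=\frac23-2\mathbb E[m_cX]$, and $\rho+2\mathbb E[SX]$ depends only on the law of $S$. So neither $\ell$ nor $\rho$ increases.

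Write the law of $m_c$ in each class as a finite mixture of bi-poolings whose labels are cells. Apply Lemma 5.3 to each component, with accuracy at most $\delta$ and small enough that every label has positive probability.

*The strategies.* For a component of weight $t$ in class $v$, form a *pool* of $\lfloor(1-\delta)p^0_vtn/d\rfloor$ blocks, each containing $d$ tuples of that class. Different blocks are disjoint. Fix integer quotas for the words whose proportions tend to the law of $J^*$. An *admissible query* assigns words to blocks according to these quotas, and so assigns a cell to each tuple in a block.

The cell sizes are the same for all admissible queries. Their limiting shares differ from those of the template by $O(\delta)$ in total. Rescale the segments of each cell to its actual size, keep their order, and round them to sets of positions. Put the tuples outside the pools last, in a fixed order.

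The source places the tuples of each cell uniformly at random in its positions. It treats every other query as one fixed admissible query. The mean position of cell $c$, divided by $n$, tends to a limit $X_c$ that increases strictly with $m_c$ within a class.

The user's utility is linear in these mean positions. Her exact best response is therefore an assignment problem in each pool. She solves it after shuffling the blocks, so that ties are broken symmetrically.

*The posteriors.* Consider a pool of $M$ blocks, with the prices that Lemma 5.3(ii) gives for $(X_c)$. Applying $J^*$ to every block meets the quotas after $o(M)$ changes in expectation. The total price is the same for all admissible assignments. Hence the expected priced value of the user's assignment is within $o(M)$ of that of $J^*$. Since $J^*$ is almost surely the unique maximizer, the two agree on all but $o(M)$ blocks in expectation.

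Permutations of blocks within pools preserve the prior and the user's strategy, and they act transitively on admissible queries. Thus the posterior mean of $\tau_e/n$ depends only on the pool of $e$, the word $\omega$ of its block, and its place $i$ in the block. By the previous paragraph, it tends to $\mathbb E[u_i\mid J^*=\omega]$. By Lemma 5.3(i), these means differ from $m_c$ by at most $\delta+o(1)$ on average.

The bounds now follow from $L=2\|\beta\|^2-2\langle m,\beta\rangle$ and (2). The result determines the query, so (2) is the source's full gain from deviating. ∎

**Proof of Theorem 5.1.** Part (b) follows from Lemmas 7.1 and 7.2 with $K=\lceil\varepsilon^{-1/2}\rceil$.

For part (a), choose $1/K$ and $\delta$ to be sufficiently small relative to $\varepsilon$. For a valid template $\pi^0$, consider the valid templates $\pi$ satisfying
$$p_v(\pi)\ge(1-\delta)p_v(\pi^0)\ \text{ for all }v,\qquad\ell(\pi^0)\le\ell(\pi)+\delta,\qquad\rho(\pi^0)\le\rho(\pi)+\delta .$$
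They form a neighborhood of $\pi^0$ in the compact set of valid templates. Finitely many such neighborhoods cover that set. Store their centers and the corresponding codes, and take $n_0$ large enough for all of them. This table depends only on $B$ and $\varepsilon$.

Given $b$, choose a stored template of least $\ell$ among those with $\rho\le\varepsilon/2$ that satisfy the condition on shares in Lemma 7.3. Lemma 7.1, applied to an optimal obedient outcome, shows that such a template exists with $\ell\le L^*(b)/n^2+O(\delta+1/K)$. Lemma 7.3 turns it into the required $\varepsilon$-equilibrium. ∎

## References

[1] N. Aryal, A. Termehchy, and M. Winslett. Querying with Conflicts of Interest. arXiv:2603.05704, 2026.

[2] E. Kamenica and M. Gentzkow. Bayesian Persuasion. *American Economic Review* 101, 2011.

[3] A. Chakraborty and R. Harbaugh. Comparative Cheap Talk. *Journal of Economic Theory* 132, 2007.

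[4] A. Kleiner, B. Moldovanu, and P. Strack. Extreme Points and Majorization: Economic Applications. *Econometrica* 89, 2021.

[5] I. Arieli, Y. Babichenko, R. Smorodinsky, and T. Yamashita. Optimal Persuasion via Bi-Pooling. *Theoretical Economics* 18, 2023.

[6] M. Jackson and H. Sonnenschein. Overcoming Incentive Constraints by Linking Decisions. *Econometrica* 75, 2007.

[7] Y. Babichenko, I. Talgam-Cohen, H. Xu, and K. Zabarnyi. Algorithmic Cheap Talk. *ACM EC*, 2024.

[8] V. Crawford and J. Sobel. Strategic Information Transmission. *Econometrica* 50, 1982.

[9] M. Ostrovsky and M. Schwarz. Information Disclosure and Unraveling in Matching Markets. *American Economic Journal: Microeconomics* 2, 2010.

[10] X. Lin and C. Liu. Credible Persuasion. *Journal of Political Economy* 132, 2024.

[11] A. Jain. Dynamic Cheap Talk without Feedback. arXiv:2604.26443, 2026.

[12] M. Le Treust and T. Tomala. Persuasion with Limited Communication Capacity. *Journal of Economic Theory* 184, 2019.

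[13] E. Kazıklı, S. Gezici, and S. Yüksel. Signaling Games in Multiple Dimensions: Geometric Properties of Equilibrium Solutions. arXiv:2108.05240, 2021.

[14] J.-C. Rochet. A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context. *Journal of Mathematical Economics* 16, 1987.

[15] W. Hoeffding. A Combinatorial Central Limit Theorem. *Annals of Mathematical Statistics* 22, 1951.

[16] P. Diaconis and R. Graham. Spearman's Footrule as a Measure of Disarray. *Journal of the Royal Statistical Society B* 39, 1977.

[17] T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.
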